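# NEARLY OPTIMAL SECOND-ORDER RATES WITH $O(\log\log k)$ HESSIANS UNDER FROBENIUS-TYPE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods minimize a convex function with bounded third or fourth derivative at the rate $k^{-7/2}$ or $k^{-5}$, computing a new Hessian at every iteration. We show that almost all of these Hessians are unnecessary when the derivative is bounded as a matrix, that is, in the spectral norm of its unfolding. For the third derivative, this means that the Hessian is Lipschitz in the Frobenius norm. The assumption is stronger than the usual one, but it holds with dimension-free constants for smooth generalized linear models plus an arbitrary convex quadratic.

We construct a deterministic method which, after $k$ first-order calls and $O(\log\log k)$ Hessians in total, has error $k^{-7/2+o(1)}$ or $k^{-5+o(1)}$ in every dimension. For deterministic methods, no number of Hessians improves these exponents, and $\Theta(\log(1/\nu))$ Hessians are necessary and sufficient to come within $\nu$ of them. For the Schatten-norm classes between our assumption and the usual one, we find the optimal exponent of deterministic methods with $k^{o(1)}$ Hessians. It is strictly smaller, and equals $3$ and $4$ under the usual assumptions. All bounds count oracle calls. The method needs bounds on the smoothness constant and on the initial distance.

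**Key words.** convex optimization, superfast methods, lazy Hessians, segment search, inscribed ellipsoids, lower complexity bounds

**AMS subject classification.** 90C25, 90C60

## 1. Introduction

**Motivation.** For convex functions with Lipschitz Hessian, the optimal rate of second-order methods is $k^{-7/2}$ [1, 2, 10, 12]. Nesterov [14, 15] discovered that the same oracle does much better on functions with bounded fourth derivative. His bilevel scheme with segment search [15] converges as $k^{-5}$, which is the optimal rate of third-order methods (see also [7]). Dorn [5] removed the logarithmic factors and proved that bounds on still higher derivatives do not improve the exponent.

In [15], the Hessian only defines the scaling function of a gradient method at the lower level. It is nevertheless recomputed at every iteration, and it normally dominates the cost. This raises the question studied here: *how many Hessians does the rate $k^{-5}$ really need?*

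Some are needed, since one may add an arbitrary convex quadratic to the objective, and on quadratics the gradient methods are limited to $k^{-2}$ in high dimension. Reuse of Hessians has been studied for the class with Lipschitz Hessian [3, 4, 18]. If one Hessian costs as much as $m$ gradients, then Zhang, Chen, Liu, and Zhang [18] show that the optimal cost of accuracy $\epsilon$ is $m+m^{1/7}\epsilon^{-2/7}$, up to logarithms. Thus, on the standard class, the optimal rate requires a Hessian at a constant fraction of the steps. Quasi-Newton guarantees, such as $\sqrt{n\log k}\,k^{-5/2}$ in [6], are slower and depend on the dimension $n$.

The lesson of [15] is that a smaller problem class can make a lower-order oracle sufficient. We show that this happens once more if we change the *norm* of the derivative and keep its order. For $p\in\{2,3\}$ and $q\in[1,2]$, we define a class $\mathcal F_{p,q}$ in which the $(p+1)$th derivative is tested on matrices of unit Schatten $q$-norm. The case $q=1$ is the standard class. The case $q=2$ is the matrix bound described in the abstract. We prove that the optimal rate of deterministic methods with $k^{o(1)}$ Hessians is
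$$k^{-\sigma+o(1)},\qquad \sigma=2p-\frac{p-1}{q},$$
and that $O(\log\log k)$ Hessians suffice for it. The exponents in the extreme cases are as follows.

| Bounded derivative | Class | Any number of Hessians | $O(\log\log k)$ Hessians |
|---|---|---|---|
| third | standard ($q=1$) | $7/2$ | $3$ |
| fourth | standard ($q=1$) | $5$ | $4$ |
| third | matrix bound ($q=2$) | $7/2$ | $\mathbf{7/2}$ |
| fourth | matrix bound ($q=2$) | $5$ | $\mathbf{5}$ |

The exponent $3$ in the first row, with polylogarithmically many Hessians, follows from [18]. The last two rows are our main result. In the cost model above, the cost on $\mathcal F_{3,2}$ drops from about $m\epsilon^{-1/5}$ in [5, 15] to $O(m\log\log\frac1\epsilon)+\epsilon^{-1/5-o(1)}$.

Our method freezes a Hessian and records the directions in which it turns out to underestimate the curvature. The main difficulty is to bound the number of such directions over the whole trajectory. A bound at each individual point is not enough, since the directions may keep changing as the point moves. We obtain the bound by nesting contractions of the objective on several time scales. The recorded directions are then handled by a cutting-plane scheme, which the segment search makes accelerated.

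Several ingredients come from earlier work.

- The averaged contraction of section 2 is a variant of the extrapolated objective of [18], where it gives a pointwise bound on the Hessian. The first of our two lower bounds also uses the block chain of [18].
- The cutting-plane scheme is a regularized form of the method of inscribed ellipsoids [17].
- Acceleration by a low-dimensional search goes back to Nemirovski; see [15, 16].
- Separating a subspace of large curvature appears in [11]. Charging failed steps to a Frobenius-norm budget, and keeping reference points on several time scales, appear in the work [8, 9] on matrix games, where the unknown matrix is fixed.

**Contents.** In section 2, we define the problem classes and prove an inequality that transfers curvature to a reference point. Section 3 presents the lower level, a first-order procedure whose cost is governed by the average of the leading eigenvalues of the Hessian at its starting point. Section 4 describes the upper level and proves the main result, Theorem 4.4. Section 5 contains the lower bounds. A lemma on inscribed ellipsoids is proved in section 6.

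**Notation and generalities.** We work in $\mathbb R^n$ with the Euclidean norm $\|\cdot\|$, and $B(x,r)$ is a closed ball. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_q$ is the Schatten norm, $\|\cdot\|_F=\|\cdot\|_2$, and $\langle S,S'\rangle=\operatorname{tr}(S^TS')$. The orthogonal projector onto a subspace $V$ is $P_V$.

A *first-order call* returns the value and the gradient of the objective. A *Hessian call* also returns the Hessian. Their numbers are denoted by $N_G$ and $N_H$. Computations between the calls are assumed exact and are not counted. The letter $c$ denotes positive absolute constants, which may change from line to line.

## 2. Problem classes and transfer of curvature

Let $q\in[1,2]$ and $M>0$. The class $\mathcal F_{2,q}(M)$ consists of the convex functions $f\in C^2(\mathbb R^n)$ such that
$$|\langle\nabla^2f(x)-\nabla^2f(y),S\rangle|\le M\|x-y\|\,\|S\|_q,\qquad x,y\in\mathbb R^n,\ S\succeq0. \tag{2.1}$$
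The class $\mathcal F_{3,q}(M)$ consists of the convex functions $f\in C^4(\mathbb R^n)$ such that
$$|D^4f(x)[S,S]|\le M\|S\|_q^2,\qquad x\in\mathbb R^n,\ S\succeq0, \tag{2.2}$$
where $D^4f[S,S]=\sum\partial_{ijkl}f\,S_{ij}S_{kl}$. For $p\in\{2,3\}$, put
$$\sigma=2p-\frac{p-1}{q}\in\Big[p+1,\frac{3p+1}{2}\Big],\qquad \omega=\frac{3(p+1)}2-\sigma\ge1. \tag{2.3}$$
Thus, $\omega=\frac12+\frac1q$ for $p=2$, and $\omega=\frac2q$ for $p=3$.

Taking $S=hh^T$, we see that every $f\in\mathcal F_{p,q}(M)$ has an $M$-Lipschitz $p$th derivative in the usual sense. For $q=1$, the converse is also true. Consequently,
$$\nabla^2f(y)\preceq2\nabla^2f(x)+M\|y-x\|^{p-1}I,\qquad x,y\in\mathbb R^n. \tag{2.4}$$
For $p=2$ this is immediate, and for $p=3$ it is Lemma 5.1 in [15].

The class $\mathcal F_{p,q}(M)$ is closed under convex combinations, addition of convex quadratics, and substitutions $x\mapsto Tx+a$ with $\|T\|\le1$. The last property holds because $\|TST^T\|_q\le\|S\|_q$.

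*Example.* Let $f$ be a convex quadratic plus $\sum_i\psi_i(\langle a_i,x\rangle)$, where the $\psi_i$ are smooth and convex and $|\psi_i^{(p+1)}|\le1$. Let $W$ be the matrix with rows $a_i^T$, and let $\bar a=\max_i\|a_i\|$. Then
$$\sum_i\langle Sa_i,a_i\rangle^2\le\bar a^2\sum_i\|Sa_i\|^2\le\bar a^2\|W\|^2\|S\|_F^2 .$$
Hence, $f\in\mathcal F_{p,2}(\bar a^{p-1}\|W\|^2)$, and this constant is also the customary estimate for the standard class. In general, passing from $q=1$ to $q=2$ can cost a factor of order $n^{(p-1)/2}$, as it does for $\|x\|^{p+1}$.

Apart from (2.4), we use the smoothness only through the following estimate.

LEMMA 2.1. *Let $\phi\in\mathcal F_{p,q}(M)$. Let $0\preceq S\preceq t^2I$ have rank at most $s$, and let $\xi$ be a centered Gaussian vector with covariance $S$. Then*
$$\big|\mathbf E\,\phi(x+\xi)-\phi(x)-\tfrac12\langle\nabla^2\phi(x),S\rangle\big|\le Ms^\omega t^{p+1}. \tag{2.5}$$

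*Proof.* Let $u(\tau)=\mathbf E\,\phi(x+\sqrt\tau\,\xi)$ for $\tau\in[0,1]$. The derivatives of $\phi$ grow at most polynomially, so Gaussian integration by parts gives $u'(\tau)=\frac12\mathbf E\langle\nabla^2\phi(x+\sqrt\tau\,\xi),S\rangle$. Note that $\|S\|_q\le s^{1/q}t^2$ and $\mathbf E\|\xi\|\le s^{1/2}t$.

For $p=2$, inequality (2.1) gives $|u'(\tau)-u'(0)|\le Ms^\omega t^3$. For $p=3$, a second integration by parts gives $u''(\tau)=\frac14\mathbf E\,D^4\phi(x+\sqrt\tau\,\xi)[S,S]$, whence $|u'(\tau)-u'(0)|\le Ms^\omega t^4$. It remains to integrate in $\tau$. $\square$

Fix an integer $J\ge1$ and a number $\theta\in(0,\frac12]$. For $i=0,\dots,J$, let $\beta_i=1-\theta+\theta i/J$. Let $w_i=2^{-i-1}$ for $i<J$ and $w_J=2^{-J}$, so that $\sum w_i=1$. The *averaged contraction* of $\phi$ toward a point $y$ is
$$\phi_y(z)=\sum_{i=0}^Jw_i\,\phi(z_i),\qquad z_i=y+\beta_i(z-y). \tag{2.6}$$
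It belongs to the same class as $\phi$, and $\phi_y(y)=\phi(y)$. By convexity,
$$\phi_y(x)\le\theta\phi(y)+(1-\theta)\phi(x)\qquad\text{whenever }\phi(x)\le\phi(y). \tag{2.7}$$
If a convex set contains $y$, then any bounds for $\|\nabla\phi\|$ and $\|\nabla^2\phi\|$ on this set are also valid for $\phi_y$.

LEMMA 2.2. *Let $\phi\in\mathcal F_{p,q}(M)$ and $\eta>0$. Assume that $\phi_y(z)\le\phi(y)+\eta$ and that $\phi(z_i)\ge\phi(y)-\eta$ for all $i$. Then, for $S$ as in Lemma 2.1 and $\Gamma=10J^2/\theta^2$,*
$$\langle\nabla^2\phi_y(z),S\rangle\le\Gamma\big(\langle\nabla^2\phi(y),S\rangle+\eta+Ms^\omega t^{p+1}\big)+2^{-J}\langle\nabla^2\phi(z),S\rangle. \tag{2.8}$$

*Proof.* Put $e=Ms^\omega t^{p+1}$ and $a_i=\phi(z_i)-\phi(y)+\eta$. Then $a_i\ge0$ and $\sum w_ia_i\le2\eta$.

For $i<J$, we have $z_i=\alpha y+(1-\alpha)z_{i+1}$ with $\alpha=1-\beta_i/\beta_{i+1}\in[\theta/J,1]$. Therefore,
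$$\phi(z_i+\alpha\xi)\le\alpha\phi(y+\xi)+(1-\alpha)\phi(z_{i+1}).$$
Take expectations and apply (2.5) on both sides. Since $\alpha\phi(y)+(1-\alpha)\phi(z_{i+1})-\phi(z_i)\le\eta+a_{i+1}$, we get
$$\tfrac{\alpha^2}2\langle\nabla^2\phi(z_i),S\rangle\le\tfrac\alpha2\langle\nabla^2\phi(y),S\rangle+2\alpha e+\eta+a_{i+1}.$$
Multiply by $2w_i\beta_i^2/\alpha^2$ and sum over $i<J$. In view of $w_i\le2w_{i+1}$, the resulting right-hand side is at most
$$\tfrac J\theta\langle\nabla^2\phi(y),S\rangle+\tfrac{4J}\theta e+\tfrac{2J^2}{\theta^2}(\eta+4\eta).$$
The index $i=J$ contributes the last term in (2.8). $\square$

The distance between $z$ and $y$ does not enter (2.8).

## 3. Lower level: first-order descent with segment search

Let $\varphi\in\mathcal F_{p,q}(M)$ have a minimizer $x^\circ\in B(\bar x,\rho)$, and let $\delta>0$. Our goal is either to decrease $\varphi$ by $\delta$, starting from $\bar x$, or to certify that $\varphi(\bar x)-\varphi(x^\circ)<4\delta$. We are given integers $d\ge1$, $b\ge4$, and $J\ge1$ such that, with $K=b^d$,
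$$\begin{aligned}&\text{(a)}\quad M\rho^{p+1}\le K^\sigma\delta,\\ &\text{(b)}\quad\langle\nabla^2\varphi(\bar x),P\rangle\le K^3\delta/\rho^2\ \text{ for all orthogonal projectors $P$ of rank $K$},\\ &\text{(c)}\quad\|\nabla^2\varphi(x)\|\le2^J\delta/\rho^2\ \text{ for all }x\in B(\bar x,3\rho).\end{aligned} \tag{3.1}$$
Replacing $\varphi$ by $\varphi(\bar x+\rho x)/\delta$, we assume in this section that $\bar x=0$ and $\rho=\delta=1$. All contractions here use $\theta=\frac12$, so $\Gamma=40J^2$. Define
$$\Theta^2=2b(3\Gamma)^{d+1},\quad\tau=\frac{K^{-3/2}}\Theta,\quad\gamma=2\Theta\sqrt K,\quad\kappa=4^{-d},\quad r=\frac\kappa{4\gamma},\quad\eta_j=b^{j-d}. \tag{3.2}$$
Note that $\eta_d=1$, $\eta_0=1/K$, and $\gamma\tau=2\eta_0$.

We measure an ellipsoid $v+TB(0,1)$, where $T$ is invertible, by the potential
$$\Psi(v,T)=r^{-2}\big(\|v\|^2+\|T\|_F^2\big)-n-2\ln|\det(T/r)|\ \ge\ r^{-2}\|v\|^2. \tag{3.3}$$
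For a closed convex set $C$ with nonempty interior, let $\Psi(C)$ be the minimum of (3.3) over the ellipsoids contained in $C$. We may take $T\succ0$, and then this is a convex problem with a unique solution. The center of the optimal ellipsoid is called the *center of $C$*. The following statement is proved in section 6.

LEMMA 3.1. *Let $v$ be the center of $C$, and let $g\ne0$. Then*
$$\Psi\big(\{x\in C:\langle g,x-v\rangle\le0\}\big)\ge\Psi(C)+\tfrac15.$$

The procedure below is recursive. All its invocations share a localization set $C$ and a subspace $V$. The command *abort* stops all of them.

> **Procedure (3.4): First-Order Descent**
>
> **Initialization.** Set $C=\mathbb R^n$ and $V=\{0\}$. Run $\mathrm{Descent}(d,\varphi,0)$.
>
> **Descent$(j,\phi,y)$.** Set $F=\phi_y$ and $z=y$. Repeat the following steps.
>
> 1. If $j=0$: abort if $\Psi(C)>2r^{-2}$. Otherwise, let $v$ be the center of $C$, and replace $z$ by a point $z'\in[z,v]$ such that
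> $$F(z')\le F(z),\qquad\langle\nabla F(z'),v-z'\rangle\ge-\kappa/2.$$
> 2. If $\phi(z_i)\le\phi(y)-\eta_j$ for one of the points $z_i$ in (2.6), return this point.
> 3. If $j\ge1$: replace $z$ by $\mathrm{Descent}(j-1,F,z)$.
> 4. If $j=0$: compute $g=\nabla F(z)$, and abort if $g=0$. Let $g'=P_{V^\perp}g$.
>    - *Cut.* If $\|g'\|\le\gamma$, replace $C$ by $\{x\in C:\langle g,x-v\rangle\le0\}$.
>    - *Success.* Otherwise, let $u=g'/\|g'\|$. If $F(z-\tau u)\le F(z)-\eta_0$, replace $z$ by $z-\tau u$.
>    - *Failure.* Otherwise, replace $V$ by $V+\mathbb Ru$.

We call $j$ the *level* of the invocation.

LEMMA 3.2. *There are at most $b^{d-j}$ invocations of level $j$ and at most $K$ successes. All generated points belong to $B(0,3)$. The segment search in step 1 needs at most $J+2d+9$ gradients of $F$.*

*Proof.* The value $F(z)$ starts at $\phi(y)$ and never increases. Once $F(z)\le\phi(y)-\eta_j$, the test in step 2 is passed, since $F(z)$ is an average of the values $\phi(z_i)$. Hence, an invocation of level $j\ge1$ starts at most $b$ invocations of level $j-1$, and an invocation of level $0$ has at most one success.

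By (3.3), every center used in step 1 satisfies $\|v\|\le\sqrt2$. New points arise as convex combinations of earlier points and centers, or by steps of length $\tau$. Their norms are therefore at most $\sqrt2+(K+1)\tau\le3$.

Let $\chi(t)=F(z+t(v-z))$. By (3.1c), we have $0\le\chi''\le36\cdot2^J$ on $[0,1]$. If $\chi'(0)\ge0$, take $z'=z$. If $\chi'(1)\le0$, take $z'=v$. Otherwise, bisect $J+2d+7$ times according to the sign of $\chi'$, and take the left endpoint $t$. Then $-\kappa/2\le\chi'(t)\le0$, which gives both conditions of step 1. $\square$

The next lemma is the central step of the analysis.

LEMMA 3.3. *The number of failures is less than $K$.*

*Proof.* Assume the contrary, and consider the process up to the $K$th failure. The directions $u$ of these $K$ failures are orthonormal. Put $t=K^{-3/2}$. By (3.1a) and (2.3),
$$MK^\omega t^{p+1}\le1. \tag{3.5}$$
In particular, $M\tau^{p+1}\le\eta_0$. At a failure, we have $\langle g,u\rangle>\gamma$, and (2.4) gives
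$$-\eta_0<F(z-\tau u)-F(z)\le-2\eta_0+\tau^2\langle\nabla^2F(z)u,u\rangle+\tfrac12\eta_0 .$$
Since $t=\Theta\tau$, it follows that
$$t^2\langle\nabla^2F(z)u,u\rangle>\Theta^2/(2K). \tag{3.6}$$

The invocations form a tree. Attach each failure, as a node of level $-1$, to the invocation in which it occurs. Every node $\nu$ carries a function $\phi^\nu$ and a point $y^\nu$: these are $(\phi,y)$ for an invocation and $(F,z)$ for a failure. Let $s_\nu$ be the number of failures in the subtree of $\nu$, and let $S_\nu=t^2\sum uu^T$, where the sum is over these failures. Then $S_\nu\preceq t^2I$ has rank $s_\nu$. Define
$$X_j=\sum_{\nu\text{ of level }j}\langle\nabla^2\phi^\nu(y^\nu),S_\nu\rangle,\qquad j=-1,\dots,d.$$
By (3.1b) and (3.6), we have $X_d\le1$ and $X_{-1}>\Theta^2/2$.

Let $\nu$ be a child of an invocation $(j,\phi,y)$. Then $\phi^\nu=\phi_y$ and $\phi_y(y^\nu)\le\phi(y)$, and the point $y^\nu$ has not passed the test in step 2. Hence, Lemma 2.2 and (3.1c) give
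$$\langle\nabla^2\phi^\nu(y^\nu),S_\nu\rangle\le\Gamma\big(\langle\nabla^2\phi(y),S_\nu\rangle+\eta_j+Ms_\nu^\omega t^{p+1}\big)+s_\nu t^2 .$$
We sum this inequality over all nodes of level $j-1$. The matrices of the children of a node add up to the matrix of that node. There are at most $b^{d-j+1}$ summands, so the terms $\eta_j$ add up to at most $b$. Finally, $\sum s_\nu=K$, and $\sum s_\nu^\omega\le K^\omega$ because $\omega\ge1$. Using (3.5), we obtain
$$X_{j-1}\le\Gamma(X_j+b+1)+1\le\Gamma(X_j+2b).$$
By induction, $X_j\le b(3\Gamma)^{d-j}$. For $j=-1$, this contradicts $X_{-1}>\Theta^2/2$. $\square$

LEMMA 3.4. *If $\varphi(0)-\varphi(x^\circ)\ge4$, then the procedure does not abort.*

*Proof.* We claim that every invocation $(j,\phi,y)$ satisfies $\phi(y)-\phi(x^\circ)\ge4^{j+1-d}$. This is true for $j=d$. Suppose that it holds for some invocation, and that $z$ does not pass the test in step 2. Then $F(z)>\phi(y)-\eta_j$. By (2.7) and $\eta_j\le4^{j-d}$,
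$$F(z)-F(x^\circ)\ge\tfrac12\,4^{j+1-d}-\eta_j\ge4^{j-d}.$$
This proves the claim for the children. For $j=0$, it shows that $\langle g,x^\circ-z\rangle\le-\kappa$ in step 4. Thus, $g\ne0$, and the segment search ensures that
$$\langle g,x^\circ-v\rangle\le-\kappa/2. \tag{3.7}$$

Consider the current $C$ and $V$, and let $T=r(P_{V^\perp}+2^{-J-2}P_V)$. Since $V$ only grows, every previous cut has $\|P_{V^\perp}g\|\le\gamma$. Also, $\|g\|\le2^{J+2}$, because $\|\nabla\varphi\|\le4\cdot2^J$ on $B(0,3)$ and contractions inherit this bound. Therefore, $\|Tg\|\le r\gamma+r\le\kappa/2$.

In view of (3.7), the ellipsoid $x^\circ+TB(0,1)$ satisfies all cuts, so it is contained in $C$. Since $\dim V<K$,
$$\Psi(C)\le r^{-2}+2K(J+2)\ln2\le2r^{-2},$$
where we used $r^{-2}=64\cdot16^d\Theta^2K$. $\square$

THEOREM 3.5. *Under assumptions (3.1), procedure (3.4) stops after at most $(cJ)^{3d+4}b^{d+1}$ first-order calls for $\varphi$. If it returns a point $x_+$, then $\varphi(x_+)\le\varphi(\bar x)-\delta$. If it aborts, then $\varphi(\bar x)-\varphi(x^\circ)<4\delta$.*

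*Proof.* By Lemma 3.1 and the test in step 1, there are at most $1+10r^{-2}$ cuts. By Lemmas 3.2 and 3.3, the number of all other passes through the loop, at all levels, is at most $cK$. Apart from the recursion, a pass needs at most $c(J+d)$ evaluations of $F$ and $\nabla F$. Each evaluation takes at most $(J+1)^{d+1}$ calls for $\varphi$. Since $r^{-2}=128\cdot16^d(120J^2)^{d+1}b^{d+1}$, we get the stated bound. The remaining assertions follow from step 2 and Lemma 3.4. $\square$

## 4. Upper level: a second-order method with few Hessians

Let $f\in\mathcal F_{p,q}(M)$ have a minimizer $x^*\in B(x_0,R)$, and let $f^*=f(x^*)$. Choose
$$L\ge\|\nabla^2f(x_0)\|+MR^{p-1}.$$
Such a number is available after the first Hessian call. By (2.4),
$$\|\nabla^2f(x)\|\le2Lt^2\qquad\text{for }x\in B(x_0,tR),\ t\ge1. \tag{4.1}$$
For an accuracy $0<\epsilon\le\frac13MR^{p+1}$ and any $\Delta>0$, denote
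$$Q=\frac{MR^{p+1}}\epsilon,\qquad\ell=\ln\frac{LR^2}\epsilon,\qquad k_\Delta=\max\Big\{1,\Big(\frac{81MR^{p+1}}\Delta\Big)^{1/\sigma}\Big\}.$$

> **Method (4.2): Second-Order Method with Few Hessians**
>
> **Initialization.** Choose an integer $d\ge1$. Set $y=x_0$ and $\Delta=2LR^2$.
>
> **Stage** (repeated while $\Delta>\epsilon$).
>
> 1. Compute $A=\nabla^2f(y)$. Set
> $$\theta=\frac1{32}\Big(\frac{k_\Delta}{k_\epsilon}\Big)^{2/3},\qquad\lambda=\frac{4k_\Delta^2\Delta}{R^2},\qquad\mu=\frac{2\theta\Delta}{R^2},$$
> $$J=\Big\lceil\log_2\frac{325LR^2}{\theta^2\Delta}\Big\rceil,\qquad b=\max\big\{4,\lceil(40J\theta^{-3/2}k_\Delta)^{1/d}\rceil\big\}.$$
> 2. Let $f_y$ be the contraction (2.6) with these $\theta$ and $J$. Define
> $$\pi(x)=\tfrac\mu2\big(\|x-x_0\|^2+\lambda^{-1}\langle A(x-y),x-y\rangle\big),\qquad\Phi=f_y+\pi,$$
> and $\varphi(\zeta)=\Phi(T\zeta)$, where $T=(I+A/\lambda)^{-1/2}$.
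> 3. Set $\zeta=T^{-1}y$ and $\delta=\frac25\Delta$. Repeat $13J$ times: apply (3.4) to $\varphi$ with $\bar x=\zeta$ and $\rho=\sqrt{10\delta/\mu}$; if it returns a point, make this point the new $\zeta$; multiply $\delta$ by $\frac45$.
> 4. Let $z=T\zeta$. Replace $y$ by $y+(1-\theta)(z-y)$ and $\Delta$ by $16\theta\Delta$.
>
> **Output** $y$.

Each stage computes one Hessian. We will prove that every stage starts from a point satisfying
$$\|y-x_0\|\le2R,\qquad\langle\nabla f(y),y-x^*\rangle\le\Delta. \tag{4.3}$$
For the first stage, this follows from (4.1). The second condition implies $f(y)-f^*\le\Delta$. We need it in this stronger form to ensure that the frozen Hessian is not too large in the direction of the solution.

LEMMA 4.1. *If (4.3) holds, then $\pi(x^*)\le2\theta\Delta$ and $\Phi(x^*)\le f^*+3\theta\Delta$.*

*Proof.* Let $u=x^*-y$ and $\chi(t)=f(y+tu)$. Since $\|u\|\le3R$,
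$$\bar M:=M\|u\|^{p+1}\le k_\Delta^\sigma\Delta\le k_\Delta^{(3p+1)/2}\Delta.$$
By (2.4), $\chi''(0)\le2\chi''(t)+\bar Mt^{p-1}$. Integrate this inequality over $[0,t_1]$ with $t_1=k_\Delta^{-3/2}\le1$. Since $\chi'(t_1)\le\chi'(1)=0$ and $\chi'(0)\ge-\Delta$, we get
$$\langle Au,u\rangle=\chi''(0)\le2\Delta/t_1+\bar Mt_1^{p-1}\le3k_\Delta^2\Delta\le\lambda R^2 .$$
Hence, $\pi(x^*)\le\mu R^2=2\theta\Delta$. By (2.7), $f_y(x^*)\le f^*+\theta\Delta$. $\square$

LEMMA 4.2. *If (4.3) holds, then every run in step 3 satisfies the assumptions of Theorem 3.5, and the point $z$ in step 4 satisfies*
$$\langle\nabla\Phi(z),z-x^*\rangle\le\theta\Delta. \tag{4.4}$$

*Proof.* Since $\|T\|\le1$ and $T\nabla^2\pi\,T=\mu I$, the function $\varphi$ belongs to $\mathcal F_{p,q}(M)$ and is $\mu$-strongly convex. Let $\zeta^\circ$ be its minimizer. We have $\Phi\ge f^*+\pi$ and $\pi(y)\le4\theta\Delta\le\Delta$. Therefore,
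$$\Phi(y)\le f(y)+\Delta\le f^*+2\Delta. \tag{4.5}$$
So the inequality $\varphi(\zeta)-\varphi(\zeta^\circ)\le5\delta$ holds before the first run. By Theorem 3.5, it is preserved by every run satisfying (3.1). It implies that
$$\|\zeta-\zeta^\circ\|\le\rho\le\rho_0:=R\sqrt{2/\theta}.$$
Let us check (3.1) at the current point $z=T\zeta$. Note that $\Phi(z)\le\Phi(y)$ and $\delta/\rho^2=\mu/10$. With $\beta=20J\theta^{-3/2}$, we have $K=b^d\ge2\beta k_\Delta$.

*Condition* (a). We have
$$M\rho^{p+1}/\delta\le10M\rho_0^{p-1}/\mu\le10\theta^{-2}MR^{p+1}/\Delta\le\theta^{-2}k_\Delta^\sigma\le K^\sigma .$$

*Condition* (c). By (4.5), $\pi(z)\le2\Delta$, so $\|z-x_0\|\le\rho_0$. Thus, $T$ maps $B(\zeta,3\rho)$ into $B(x_0,4\rho_0)$, and the latter ball contains $y$. On this ball, (4.1) gives $\|\nabla^2f\|\le64L/\theta$. Since $\mu\le L$, we get
$$\|\nabla^2\varphi\|\le65L/\theta\le2^J\mu/10\qquad\text{on }B(\zeta,3\rho).$$

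*Condition* (b). By (4.5), $f_y(z)\le f(y)+\Delta$. Also, $f\ge f^*\ge f(y)-\Delta$ everywhere. Hence, Lemma 2.2 applies with $\eta=\Delta$. For a projector $P$ of rank $K$, take $S=t^2TPT$ with $t=\beta RK^{-3/2}$. Since $TAT\preceq\lambda I$ and $\sigma\ge p+1$,
$$\langle A,S\rangle\le t^2\lambda K=\frac{4\beta^2k_\Delta^2}{K^2}\Delta\le\Delta,\qquad MK^\omega t^{p+1}=\frac{\beta^{p+1}MR^{p+1}}{K^\sigma}\le\Delta .$$
Dividing (2.8) by $t^2$ and adding the contribution of $\pi$, we obtain
$$\langle\nabla^2\varphi(\zeta),P\rangle\le\frac{30J^2\Delta}{\theta^2t^2}+\frac{\mu K}{10}+\mu K=\frac3{80}\mu K^3+\frac{11}{10}\mu K\le\frac{\mu K^3}{10}.$$

After $13J$ runs, we have $\|\zeta-\zeta^\circ\|\le(4/5)^{13J/2}\rho_0\le4^{-J}\rho_0$. The bound in (c) is valid at this point too, so $\|\nabla\varphi(\zeta)\|\le2^{-J}\mu\rho_0/10$. By Lemma 4.1 and strong convexity, $\|T^{-1}x^*-\zeta^\circ\|\le\rho_0$. Since $\mu\rho_0^2=4\Delta$,
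$$\langle\nabla\Phi(z),z-x^*\rangle=\langle\nabla\varphi(\zeta),\zeta-T^{-1}x^*\rangle\le2^{-J}\Delta\le\theta\Delta.\qquad\square$$

LEMMA 4.3. *Every stage preserves (4.3).*

*Proof.* By (4.4), convexity, and Lemma 4.1, $\Phi(z)\le f^*+4\theta\Delta$. Hence, $\pi(z)\le4\theta\Delta$, and so $\|z-x_0\|\le2R$. The new point lies in $[y,z]$, which proves the first condition.

By convexity of $\pi$,
$$\langle\nabla f_y(z),z-x^*\rangle\le\theta\Delta+\pi(x^*)-\pi(z)\le3\theta\Delta .$$
For the points in (2.6), we have $\beta_i(z_i-x^*)=\beta_i(z-x^*)-(1-\beta_i)(z_i-y)$. Moreover, $\langle\nabla f(z_i),z_i-y\rangle\ge f(z_i)-f(y)\ge-\Delta$. Therefore,
$$\sum_iw_i\beta_i\langle\nabla f(z_i),z_i-x^*\rangle\le\langle\nabla f_y(z),z-x^*\rangle+\theta\Delta\le4\theta\Delta .$$
All terms on the left are nonnegative, and $w_0\beta_0\ge\frac14$. The new point is $z_0$, so it satisfies the second condition with $16\theta\Delta$. $\square$

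We now come to the main result.

THEOREM 4.4. *Let $p\in\{2,3\}$ and $q\in[1,2]$. Let $f\in\mathcal F_{p,q}(M)$ have a minimizer in $B(x_0,R)$, and let $0<\epsilon\le\frac13MR^{p+1}$. For every integer $d\ge1$, method (4.2) finds a point $y$ with $f(y)-f^*\le\epsilon$, using*
$$N_H\le c\Big(\ln\ln Q+\frac\ell{\ln Q}\Big),\qquad N_G\le(c\ell)^{3d+9}\,Q^{(1+1/d)/\sigma}. \tag{4.6}$$

*Proof.* The accuracy follows from (4.3). Let $X=\Delta/\epsilon$. Since $k_\epsilon/k_\Delta=\min\{k_\epsilon,X^{1/\sigma}\}$, a stage replaces $X$ by
$$X_+=\tfrac12X\,\min\{k_\epsilon,X^{1/\sigma}\}^{-2/3}. \tag{4.7}$$
While $X>k_\epsilon^\sigma=81Q$, each stage divides $X$ by at least $Q^{2/15}$. There are at most $c\ell/\ln Q$ such stages. Afterwards, since $\sigma\le5$,
$$\ln X_+\le\tfrac{13}{15}\ln X-\ln2, \tag{4.8}$$
and the method stops within $c(1+\ln\ln Q)$ further stages. As $\ell\ge\ln Q$, this gives the bound for $N_H$.

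At every stage, $\Delta>\epsilon$ and $\theta\ge1/(32X)$, so $J\le c\ell$. Also, $\theta^{-3/2}k_\Delta=32^{3/2}k_\epsilon$. Hence,
$$b^{d+1}\le4^{d+1}(cJ)^2k_\epsilon^{1+1/d}.$$
A stage makes $13J$ runs of (3.4), and one call for $\varphi$ costs $J+1$ calls for $f$. By Theorem 3.5, a stage needs at most $(cJ)^{3d+8}k_\epsilon^{1+1/d}$ first-order calls. There are at most $c\ell$ stages. $\square$

COROLLARY 4.5. *Let $M$, $R$, and $L$ be fixed, and let $\epsilon\to0$. Uniformly in the dimension, accuracy $\epsilon$ on $\mathcal F_{p,q}(M)$ can be reached with either of the following budgets.*

1. *$N_H=O(\ln\ln\frac1\epsilon)$ and $N_G\le\epsilon^{-1/\sigma}\exp\big(O\big(\sqrt{\ln\frac1\epsilon\,\ln\ln\frac1\epsilon}\,\big)\big)$.*
2. *$N_H\le c\ln\frac1\nu$ and $N_G\le\epsilon^{-(1+\nu)/\sigma}$, for any fixed $\nu\in(0,\frac12]$ and all sufficiently small $\epsilon$.*

*For $q=2$, the exponent $1/\sigma$ equals $\frac27$ if $p=2$ and $\frac15$ if $p=3$.*

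*Proof.* For the first item, take $d=\lceil\sqrt{\ln Q/\ln\ln Q}\,\rceil$ in (4.6).

For the second, run the method of the first item with the target $\epsilon'=\epsilon^{1+\nu/2}$, and stop as soon as $\Delta\le\epsilon$. The bound for $N_G$ follows from the first item. Let $X$ and $Q$ now refer to $\epsilon'$. The initial ratio $X/Q$ does not depend on $\epsilon$. So, by (4.7), for small $\epsilon$ we have $X\le81Q\le\epsilon^{-2}$ after one stage. By (4.8), after $i$ more stages,
$$\ln(\Delta/\epsilon')\le2\big(\tfrac{13}{15}\big)^i\ln\tfrac1\epsilon .$$
Thus, $\Delta\le\epsilon$ once $(13/15)^i\le\nu/4$. $\square$

## 5. Lower complexity bounds

We now show that the exponent $\sigma$ and the bound $c\ln\frac1\nu$ are both sharp for deterministic methods.

THEOREM 5.1. *Consider a deterministic method making at most $N_G$ first-order calls and at most $m$ Hessian calls, and let $k=N_G+m+1$. Let $n\ge2k(m+2)$. For each of the bounds below, there is a function $f\in\mathcal F_{p,q}(M)$, with a minimizer in $B(x_0,R)$ and $\|\nabla^2f(x_0)\|\le MR^{p-1}$, for which the output $\hat x$ satisfies that bound:*
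$$f(\hat x)-f^*\ge\frac{cMR^{p+1}}{k^{\sigma}\,(m+1)^{(3p+1)/2-\sigma}}, \tag{5.1}$$
$$f(\hat x)-f^*\ge\frac{c_mMR^{p+1}}{(N_G+1)^{\sigma-3^{-m-1}}}\qquad(m\ge1). \tag{5.2}$$
*Here $c_m>0$ depends only on $m$.*

*Proof.* Let $x_0=0$. We use a chain of $B$ blocks of length $b$. Put $N=bB$ and $a=R/\sqrt N$. For $x\in\mathbb R^N$, with the convention $x^{(0)}=a$, define
$$h(x)=\sum_{j=0}^{B-1}\big(\alpha_j^2t_j^2+e_j\big)^{\frac{p+1}2},\qquad t_j=x^{(jb)},\qquad e_j=\sum_{i=jb+1}^{(j+1)b}\big(x^{(i)}-x^{(i-1)}\big)^2,$$
where $\alpha_j\in[0,1]$. Note that $e_j\ge(t_j-t_{j+1})^2/b$. Clipping the coordinates to $[0,a]$ does not increase $h$, so $h$ has a minimizer of norm at most $R$.

*Smoothness.* We can write $h(x)=\sum_j\|W_jx+s_j\|^{p+1}$, where $W_j$ has $b+1$ rows and the stacked matrix $W$ satisfies $\|W\|^2\le5$. For $S\succeq0$, the matrices $S_j=W_jSW_j^T$ are the diagonal blocks of $WSW^T$. Passing to the block diagonal does not increase a Schatten norm. Since $q\le2$,
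$$\Big(\sum_j(\operatorname{tr}S_j)^2\Big)^{1/2}\le(b+1)^{1-1/q}\Big(\sum_j\|S_j\|_q^q\Big)^{1/q}\le5(b+1)^{1-1/q}\|S\|_q .$$
The Hessian of $\|\cdot\|^3$ is $6$-Lipschitz [13, section 4.2]. Hence, for $p=2$, the left-hand side of (2.1) is at most $6\sum_j\|W_j(x-y)\|\operatorname{tr}S_j$. For $p=3$,
$$D^4h[S,S]=\sum_j\big(8(\operatorname{tr}S_j)^2+16\|S_j\|_F^2\big)\le24\sum_j(\operatorname{tr}S_j)^2 .$$
As $(p-1)(1-1/q)=\sigma-p-1$, in both cases $h\in\mathcal F_{p,q}(1200\,b^{\sigma-p-1})$. We take
$$f(x)=\frac{M}{1200\,b^{\sigma-p-1}}\,h(U^Tx), \tag{5.3}$$
where $U$ has $N$ orthonormal columns. At the origin, only the block $j=0$ has a nonzero Hessian, and its norm is at most $120a^{p-1}$. This gives the bound for $\nabla^2f(x_0)$.

*Resisting oracle.* Suppose that all coordinates of a point with index above $i$ vanish. At this point, $\nabla h$ is supported on the first $i+1$ coordinates. The blocks with $jb>i$ have zero Hessian, so $\nabla^2h$ is supported on the first $i+b$ coordinates.

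We therefore fix one new column of $U$ at each first-order call and $b$ new columns at each Hessian call. Every new column is chosen orthogonal to all query points so far, including the current one. Each answer then depends only on the columns already fixed. If $N_G+mb<N$, the last column is still free at the end, and we choose it orthogonal to $\hat x$ as well. Then $t_B=0$ at $U^T\hat x$. The construction needs $n\ge N+k$, which holds for both choices below.

*Proof of* (5.1). Take $\alpha_j=0$, $B=2(m+1)$, and $b=\lceil\frac{N_G+1}{m+1}\rceil\le\frac k{m+1}$. Then $N_G+mb<N$ and $\min h=0$. By Jensen's inequality,
$$h(U^T\hat x)\ge b^{-\frac{p+1}2}B^{-p}a^{p+1}=R^{p+1}b^{-(p+1)}B^{-\frac{3p+1}2}.$$
Together with (5.3), this gives (5.1).

*Proof of* (5.2). Take $B=m+1$ and $b=N_G+1$, so that $N_G+mb<N$. Let $\varrho=\frac{p-1}{p+1}\in\{\frac13,\frac12\}$, and define $\alpha_j\in(0,1]$ by
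$$(b\alpha_j^2)^{\frac{p+1}2}=\gamma_j:=\frac{b^{\varrho^j}}{(8m)^2}.$$
Since $\varrho\le\frac12$,
$$\gamma_j^\varrho\ge\frac{b^{\varrho^{j+1}}}{8m}\ge8\sum_{i=j+1}^m\gamma_i. \tag{5.4}$$
Let $x$ be the point $U^T\hat x$ clipped to $[0,a]$. It has $t_0=a$ and $t_{m+1}=0$. Let $j$ be the first index with $t_{j+1}\le t_j/2$. Then $t_j\ge2^{-m}a$ and $e_j\ge t_j^2/(4b)$.

Define $x'$ by setting all coordinates of $x$ with index above $jb$ equal to $t_j$. The blocks before $j$ do not change. Block $j$ decreases by at least $(\alpha_jt_j)^{p-1}e_j$. Each block $i>j$ increases by at most $(\alpha_it_j)^{p+1}$. Therefore, by (5.4),
$$h(x)-h(x')\ge\Big(\frac{t_j}{\sqrt b}\Big)^{p+1}\Big(\frac{\gamma_j^\varrho}4-\sum_{i>j}\gamma_i\Big)\ge\Big(\frac{2^{-m}R}{b\sqrt{m+1}}\Big)^{p+1}\frac{b^{\varrho^{m+1}}}{64m}.$$
Together with (5.3) and $\varrho\ge\frac13$, this gives (5.2). $\square$

COROLLARY 5.2. *Consider deterministic methods on $\mathcal F_{p,q}(M)$ with dimension-free guarantees, where $M$, $R$, and $L\ge2MR^{p-1}$ are fixed. Let $k$ be the total number of calls.*

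1. *With $k^{o(1)}$ Hessians, the best rate is $k^{-\sigma+o(1)}$.*
2. *For $q=2$, this remains true with any number of Hessians. For $q<2$, the rate $O(k^{-(3p+1)/2})$ requires $\Omega(k)$ Hessians.*
3. *Consider the least number of Hessians, independent of $\epsilon$, for which $N_G\le\epsilon^{-(1+\nu)/\sigma}$ suffices for all small $\epsilon$. As $\nu\to0$, this number is $\Theta(\ln\frac1\nu)$.*

*Proof.* The upper bounds are given by Corollary 4.5. The lower bounds in the first two items follow from (5.1). In the third, (5.2) forces $(1+\nu)(\sigma-3^{-m-1})\ge\sigma$, whence $3^{m+1}\ge1/(5\nu)$. $\square$

*Remark 1.* These results concern oracle complexity. Besides one matrix decomposition per stage, method (4.2) solves a log-determinant problem after each cut. By symmetry, this problem can be restricted to the span of the cuts. The constants in (4.6) are large, and we make no claim of practical efficiency. We do not know whether the factor $k^{o(1)}$ can be made polylogarithmic, or whether Theorem 5.1 holds for randomized methods.

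## 6. Appendix

*Proof of Lemma* 3.1. By scaling, assume that $r=1$. Let $(v,T)$ and $(v',T')$ be the optimal ellipsoids for $C$ and for the set obtained after the cut. Let $\bar\Psi$ be the mean of their potentials. Since $2\ln\frac98>\frac15$, it suffices to find an ellipsoid in $C$ with potential at most $\bar\Psi-\ln\frac98$.

Multiplying $T'$ on the right by an orthogonal matrix changes neither the ellipsoid nor its potential. Hence, we may assume that $T'=TX$ with $X$ symmetric and positive definite. Put $\bar v=\frac12(v+v')$ and $h=\frac12(v'-v)$.

*Case* 1: *$X$ has an eigenvalue not exceeding $\frac12$.* By convexity, the ellipsoid $(\bar v,\frac12(T+T'))$ lies in $C$, and the quadratic part of its potential is at most the mean of the two quadratic parts. In terms of the eigenvalues $x_i$ of $X$,
$$2\ln\Big|\det\frac{T+T'}2\Big|=\ln|\det T|+\ln|\det T'|+\sum_i\ln\frac{(1+x_i)^2}{4x_i}.$$
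All terms of the sum are nonnegative, and one of them is at least $\ln\frac98$.

*Case* 2: *$X\succ\frac12I$.* Let $\Sigma=TXT^T$, and consider the ellipsoid $(\bar v,(\Sigma+hh^T)^{1/2})$. Take any vector $a$ for which $s=\sup_{x\in C}\langle a,x-\bar v\rangle$ is finite; note that $s\ge0$. Both optimal ellipsoids lie in $C$, so
$$\|T^Ta\|\le s+\langle a,h\rangle,\qquad\|T'^Ta\|\le s-\langle a,h\rangle .$$
Consequently, $\langle\Sigma a,a\rangle=\langle T^Ta,T'^Ta\rangle\le s^2-\langle a,h\rangle^2$. Thus, the new ellipsoid lies in $C$. The quadratic part of its potential is
$$\|\bar v\|^2+\|h\|^2+\langle T,T'\rangle\le\tfrac12\big(\|v\|^2+\|T\|_F^2\big)+\tfrac12\big(\|v'\|^2+\|T'\|_F^2\big),$$
and
$$\ln\det(\Sigma+hh^T)=\ln|\det T|+\ln|\det T'|+\ln\big(1+\langle\Sigma^{-1}h,h\rangle\big).$$
The second ellipsoid satisfies the cut, so $2|\langle g,h\rangle|\ge\|XT^Tg\|$. Since $X\preceq2X^2$, we also have $\langle\Sigma g,g\rangle\le2\|XT^Tg\|^2$. Therefore,
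$$\langle\Sigma^{-1}h,h\rangle\ge\frac{\langle g,h\rangle^2}{\langle\Sigma g,g\rangle}\ge\frac18.\qquad\square$$
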